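# A fourth-root law for conservative Monte Carlo error estimation from diffusive Markov chains with log-concave targets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how long a Markov chain in $\Re^p$ must run before its states alone give an upper confidence bound for its Monte Carlo covariance matrix. The chains are stationary and reversible, have an unknown log-concave target, and are generated by a diffusion with dissipative drift and known step size. The Langevin diffusion and the proximal Gibbs sampler are examples. At a fixed confidence level, order $p^{1/4}$ relaxation times are sufficient and, in the worst case, necessary. Suppose the run lasts $N$ relaxation times, with $N$ between this threshold and $p/\log^3(2p)$, and the step size is at most the largest variance of the target. Then the best bound overstates the largest eigenvalue by a worst-case factor of order $(p/N)^{2/3}$. Both lower bounds hold already for Gaussian autoregressions.

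*Keywords:* Batch means, Convergence diagnostics, Log-concave distributions, Markov chain Monte Carlo, Minimax rates, Reversible chains.

## 1 Introduction

Markov chain Monte Carlo (MCMC) generates a chain $\{\beta_i, i\ge0\}$ in $\Re^p$ with stationary distribution $\pi$, and estimates the mean $\mu$ of $\pi$ by
$$\hat\mu_n\equiv n^{-1}\sum_{i=1}^n\beta_i .$$
We take the chain to be stationary and reversible, with autocovariances $G_j\equiv\mathrm{cov}(\beta_0,\beta_j)$. Its Monte Carlo error is
$$H_0\equiv\lim_{n\to\infty}n\,\mathrm{var}[\hat\mu_n]=G_0+2\sum_{j\ge1}G_j .$$
Estimates of $H_0$ are used to decide whether a run is long enough, so underestimates are the dangerous ones. Geyer (1992) gave asymptotically conservative estimators for $p=1$, and Kosorok (1998) proposed versions intended to be conservative in all directions at once. Further conservative estimators are due to Dai and Jones (2017) and Banerjee and Vats (2024), and consistent ones to Vats, Flegal and Jones (2019) and Song and Berg (2023).

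All of these results fix the chain and let $n\to\infty$. They apply once the run is long enough, and do not tell us whether it is. Finite-sample results are available for finite chains that have visited every state (Hsu et al, 2019), and, for $G_0$, under an assumed spectral gap (Kook and Zhang, 2024).

Our aim is to find what a finite-sample guarantee costs as a function of $p$. Call a statistic $\widehat H$, possibly infinite, *conservative at level $\delta$* for a class of chains if
$$\Pr\{\widehat H\ge H_0\}\ge1-\delta$$
for every chain in the class, where $A\ge B$ means that $A-B$ is positive semidefinite. The class must be restricted, since output cannot reveal a distant mode that has not been visited. We use log-concave targets, with no bound on scale, curvature or mixing rate, and the diffusive samplers defined in Section 2.

Let $N$ be the run length in relaxation times, which the user does not know. For these chains, with step size at most the largest variance of the target, we obtain the following worst-case behavior. The constants depend only on $\delta$.

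| Run length | Best attainable $\lambda_{max}(\widehat H)/\lambda_{max}(H_0)$ |
|---|---|
| $N\le c_\delta\, p^{1/4}$ | unbounded |
| $C_\delta\, p^{1/4}\le N\le p/\log^3(2p)$ | of order $(p/N)^{2/3}$ |
| $N\ge\max\{C_\delta\, p^{1/4},\ p/\log^3(2p)\}$ | at most of order $\log^2(2p)$ |

Thus a run can certify itself long before it contains the $p$ effective samples needed to estimate a covariance matrix. Below the threshold, on the other hand, no bounded error bar can be guaranteed even for a single coordinate.

Section 2 describes the chains and gives the result on batch means that underlies the method. Section 3 presents the estimator, and Section 4 gives the matching lower bounds. All proofs are collected in Section 5.

## 2 Diffusive Markov chains and batch means

We begin with the class of chains. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

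Call a chain with kernel $P$ *diffusive with step size $h>0$* if the following two conditions hold.

* $\pi$ has a log-concave density, and $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$.
* For each $x\in\Re^p$, $P(x,\cdot)$ is the law of the almost sure limit of $X_t$ as $t\uparrow1$, where
$$dX_t=\alpha_t(X_t)\,dt+\sqrt h\,dW_t,\qquad X_0=x .$$
Here $W$ is a standard Brownian motion. The drift is measurable, continuous in $x$, bounded on compact subsets of $[0,1)\times\Re^p$, and dissipative: $\langle\alpha_t(x)-\alpha_t(y),x-y\rangle\le0$.

The *Langevin diffusion* for a positive, twice continuously differentiable, log-concave $\pi$ is diffusive, with $\alpha_t=(h/2)\nabla\log\pi$.

The *proximal Gibbs sampler* (Lee, Shen and Tian, 2021) is diffusive for every log-concave $\pi$. It draws $y\sim\mathcal N(x,hI/2)$ and then draws the next state from the density proportional to $\pi(\cdot)\exp(-|\cdot-y|^2/h)$. Like every marginal of a two-block Gibbs sampler, it is reversible and positive semidefinite. Its drift is $0$ for $t<1/2$ and $h\nabla\log\{\pi*\mathcal N(0,(1-t)hI)\}$ for $t\ge1/2$ (Chen et al, 2022). This drift is dissipative because convolution preserves log-concavity.

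Define
$$\tau\equiv\max\{1,\lambda_{max}(G_0)/h\},\qquad N\equiv n/\tau .$$
Let $\rho$ be the norm of $P$ on mean zero functions, and let $H(g)$ be the Monte Carlo error matrix of a square integrable, vector valued $g$. The next lemma shows that $\tau$ is the relaxation time up to a universal factor. It is a standard consequence of the inequality conjectured by Kannan, Lovász and Simonovits (1995) and proved by Bizeul, Klartag and Lehec (2026); see also Balasubramanian and Kasiviswanathan (2026).

**LEMMA 1** *For a stationary diffusive chain, $\tau\le(1-\rho)^{-1}\le C\tau$ and $\lambda_{max}(H_0)\ge\tau\lambda_{max}(G_0)$. For all $g$ and $n$,*
$$n\,\mathrm{var}\Big[n^{-1}\sum_{i=1}^ng(\beta_i)\Big]\le H(g)\le C\tau\,\mathrm{cov}_\pi(g).$$
*In particular, $H_0\le Ch\tau^2I$.*

It therefore suffices to bound $\tau$ from above. For an integer $b\ge1$, cut the chain into blocks of length $3b$ and average over the middle third of each:
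$$Y_i\equiv\beta_{3bi},\qquad B_i\equiv\frac1{b+1}\sum_{t=b}^{2b}\beta_{3b(i-1)+t}.$$
Thus $B_i$ is computed between $Y_{i-1}$ and $Y_i$. Put $\phi(x)\equiv E[B_1\mid\beta_0=x]$ and
$$R_i\equiv\langle B_i-B_{i+3},\,B_{i+1}-B_{i+2}\rangle .$$
When convenient we extend the stationary chain to negative times.

**LEMMA 2** *Let $s\le t$. Given the path from $Y_s$ to $Y_t$, the sequences $(B_s,B_{s-1},\ldots)$ and $(B_{t+1},B_{t+2},\ldots)$ are independent. They are distributed as $(B_1,B_2,\ldots)$ for chains started at $Y_s$ and $Y_t$, respectively. Moreover,*
$$E[R_i]=E|\phi(Y_1)-\phi(Y_0)|^2 .$$

The nonnegativity of $E[R_i]$ is a trace form of the monotonicity of autocovariance matrices in Theorem 1 of Kosorok (1998). The identity says that $R_i$ measures the movement of the predictable part of the chain.

Call a collection of batch means *nearly orthogonal* if
$$|\langle B_i-B_j,B_k-B_l\rangle|\le hb$$
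whenever $i,j,k,l$ are four distinct indices from the collection. Independent vectors in high dimension tend to have this geometry (Hall, Marron and Neeman, 2005). Using distinct indices to remove the large squared norms is a familiar device in high-dimensional testing (Chen and Qin, 2010). The following theorem shows that a chain which is still exploring its target is unlikely to imitate this geometry.

**THEOREM 1** *For a stationary diffusive chain and integers $b\ge1$ and $K\ge2$:*

*(i) If $\lambda_{max}(G_0)\ge3Kbh$, then $B_1,\ldots,B_{K^2}$ are nearly orthogonal with probability at most $CK^{-1/16}$.*

*(ii) If $b\ge C\tau\log(2p)$, then they fail to be nearly orthogonal with probability at most $CK^8p\,(\tau/b)^4$.*

Informally, a direction which has not equilibrated contributes about $hb$ to the inner products, while the other directions add noise of size $\sqrt p\,h\tau^2/b$. The two balance at $b=p^{1/4}\tau$. The main difficulty is in part (i), where the other directions may depend on the slow one in a nonlinear way, and we must show that they cannot cancel it.

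## 3 A conservative Monte Carlo error estimator

Fix $\delta\in(0,1/2)$ and let $K\equiv\lceil C_0\delta^{-16}\rceil$, where $C_0$ is a sufficiently large universal constant. The estimator uses only $\beta_0,\ldots,\beta_n$, $h$ and $K$, and is computed in two steps.

The first step decides whether any finite bound can be reported. Let $b_0\equiv\lfloor n/(3K^2)\rfloor$. If $b_0=0$, or if the first $K^2$ batch means formed with $b=b_0$ are not nearly orthogonal, set $\hat\tau\equiv\infty$.

Otherwise, the second step finds the longest time scale at which movement cannot be ruled out. For each $b\in\{1,2,4,\ldots\}$ with $b\le n/K$, let $n_b\equiv\lfloor n/(3b)\rfloor-3$ and
$$D_b\equiv\frac1{n_b}\sum_{i=1}^{n_b}R_i+\frac K{n_b}\Big(\sum_{i=1}^{n_b}R_i^2\Big)^{1/2}.$$
Let $\hat b$ be the largest such $b$ with $D_b>hb/K$, taking $\hat b=1$ if there is none, and set $\hat\tau\equiv K\hat b$. In either case, the estimator is
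$$\widehat H\equiv Kh\,\hat\tau^2I .$$

**THEOREM 2** *For every stationary diffusive chain, in every dimension $p$:*

*(i) For every $n$, $\hat\tau\ge\tau$ with probability at least $1-\delta$. On this event $\widehat H\ge H_0\ge n\,\mathrm{var}[\hat\mu_n]$, and $H(g)\le K\hat\tau\,\mathrm{cov}_\pi(g)$ for all square integrable $g$.*

*(ii) If $N\ge K^5p^{1/4}$, then with probability at least $1-\delta$,*
$$\hat\tau\le K^3\tau\big\{\log(2p)+(p/N)^{1/3}\big\}.$$
*If also $h\le\lambda_{max}(G_0)$, then on this event*
$$\lambda_{max}(\widehat H)\le2K^7\big\{\log^2(2p)+(p/N)^{2/3}\big\}\,\lambda_{max}(H_0).$$

Part (i) and Chebyshev's inequality give finite-sample confidence intervals. For example, the sample frequency of any fixed event is within $\{K\hat\tau/(4n\delta)\}^{1/2}$ of its probability under $\pi$, with confidence $1-2\delta$. By part (ii), with probability at least $1-\delta$ this radius is below a bound that tends to zero as $N/p^{1/4}\to\infty$.

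## 4 Lower bounds from an autoregressive example

For the target $\mathcal N(m,h\tau I)$, both samplers of Section 2 reduce to AR(1) processes with independent, identically behaved coordinates. This is the model of the simulation study in Kosorok (1998). Both powers of $p$ in Theorem 2 are already forced by it, because a single slow direction with random orientation is hard to detect.

**THEOREM 3** *Fix either sampler of Section 2, and fix $h>0$, $\tau\ge1$ and $\delta\in(0,1/2)$. Let all chains be stationary, and let $N=n/\tau$. There is a $c_\delta>0$, depending only on $\delta$, with the following properties.*

*(i) Suppose $N\le c_\delta p^{1/4}$. Let $\hat r\in[0,\infty]$ be a function of $\beta_0,\ldots,\beta_n$ which, for every Gaussian target, is at least $(H_0)_{11}$ with probability at least $1-\delta$. Then for each $r<\infty$ there is an $m$ such that $\Pr\{\hat r>r\}\ge1-2\delta$ under the target $\mathcal N(m,h\tau I)$. If $\hat r$ is translation invariant, then $\Pr\{\hat r=\infty\}\ge1-2\delta$ under every such target. The same holds with $|(\hat\mu_n-\mu)_1|$ in place of $(H_0)_{11}$.*

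*(ii) Suppose $N\ge1$. Let $\widetilde H$ be a function of $\beta_0,\ldots,\beta_n$ which is conservative at level $\delta$ for all Gaussian targets. Then under the target $\mathcal N(0,h\tau I)$, with probability at least $1-2\delta$,*
$$\lambda_{max}(\widetilde H)\ge c_\delta\max\{1,(p/N)^{2/3}\}\,\lambda_{max}(H_0).$$

Theorems 2 and 3 together give the table in Section 1. Several limitations should be kept in mind.

* For $N>p/\log^3(2p)$, the upper and lower bounds may differ by a factor of order $\log^2(2p)$.
* The lower bounds concern output analysis. They do not apply to procedures which also use the target density or the driving noise.
* The upper bounds do not cover Metropolis-Hastings chains or arbitrary starting points. If the initial distribution has density at most $M$ with respect to $\pi$, the failure probabilities are multiplied by at most $M$.
* The dependence of $K$ on $\delta$ has not been optimized, and the constants are not of practical size.

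## 5 Proofs

By rescaling we take $h=1$. Until the proof of Theorem 3 we also take $\mu=0$. Write $L\equiv\lambda_{max}(G_0)$, let $\theta$ be a corresponding unit eigenvector, and put $S(x)\equiv\theta^Tx$. We use $\|\cdot\|_q$ for $L^q$ norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle_\pi$ for the inner product of $L^2(\pi)$.

Theorem 1.1 of Bizeul, Klartag and Lehec (2026), after a linear change of variables, states that for log-concave $\pi$ and locally Lipschitz $f$,
$$\mathrm{var}_\pi f\le CL\int|\nabla f|^2d\pi. \tag{1}$$
A Poincaré inequality gives exponential tails for Lipschitz functions (Gromov and Milman, 1983). Hence, for real valued $f$ and norms taken under $\pi$,
$$\|f\|_8\le\|f\|_2+C\sqrt L\,\mathrm{Lip}(f). \tag{2}$$

Call a random vector *$v$-regular* if it has the law of $F(W)$, where $W$ is a Brownian motion on $[0,v]$ and, for each Cameron-Martin path $k$,
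$$|F(W+k)-F(W)|\le\int_0^v|\dot k_s|\,ds\quad\text{almost surely.}$$
Such an $F$ is Malliavin differentiable (Enchev and Stroock, 1993), and the display forces the matrices $D_sF$ to have operator norm at most one. Let $U$ be $v$-regular and let $f$ be real and 1-Lipschitz. The Gaussian Poincaré and concentration inequalities give
$$\mathrm{var}f(U)\le v,\qquad\|f(U)-Ef(U)\|_4\le C\sqrt v . \tag{3}$$
In particular, $\mathrm{cov}(U)\le vI$. The Clark-Ocone formula gives
$$F(W)-EF(W)=\int_0^vJ_s\,dW_s, \tag{4}$$
with adapted matrices $J_s$ of operator norm at most one. Finally, the difference of two independent $v$-regular vectors is $2v$-regular, as one sees by concatenating the Brownian motions.

The proof of Lemma 1 rests on two standard coupling facts:

**LEMMA 3** *Let $\beta^x$ be the chain started at $x$, with one Brownian motion driving all starting points.*

*(a) $|\beta^x_t-\beta^y_t|\le|x-y|$, and every convex combination of $\beta^x_0,\ldots,\beta^x_t$ is $t$-regular.*

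*(b) For bounded $f$,*
$$|P^tf(y)-P^tf(x)|^2\le(e^{|x-y|^2/t}-1)\,\mathrm{var}f(\beta^x_t).$$
*The total variation distance between $P^t(x,\cdot)$ and $P^t(y,\cdot)$ is at most $|x-y|/\sqrt t$.*

*Proof.* Extend the drift periodically in time. If $X$ and $X'$ are driven by $W$ and $W+k$, dissipativity gives $\frac d{ds}|X_s-X_s'|\le|\dot k_s|$. This proves (a).

For (b) we use a coupling by change of measure, as in Arnaudon, Thalmaier and Wang (2006). Start $X$ at $x$. Start $X'$ at $y$, with the same noise and the extra drift $(X_s-X'_s)/(t-s)$. Dissipativity gives $|X_s-X'_s|\le(1-s/t)|x-y|$. Thus $X'_t=X_t$, and the extra drift has norm at most $|x-y|/t$.

By Girsanov's theorem, $P^tf(y)=E[\Lambda f(X_t)]$, where $E\Lambda=1$ and $E\Lambda^2\le e^{|x-y|^2/t}$. The first assertion follows from the Cauchy-Schwarz inequality. For the second, we may assume $|x-y|\le\sqrt t$ and take $f$ to be an indicator. □

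*Proof of Lemma 1.* For bounded $f$, Lemma 3(b) shows that $Pf$ is Lipschitz and that $|\nabla Pf(x)|^2\le\mathrm{var}f(\beta_1^x)$ almost everywhere. By (1),
$$\mathrm{var}_\pi Pf\le CL(\mathrm{var}_\pi f-\mathrm{var}_\pi Pf).$$
Hence $1-\rho\ge c/\tau$. The autocovariances of $g$ lie between $0$ and $\rho^j\mathrm{cov}_\pi(g)$, which gives the displayed inequalities of the lemma.

Positivity of $P$, Lemma 3(a) and (3) give
$$E\{S(\beta_t)-S(\beta_0)\}^2\le2\langle S,(I-P^{2t})S\rangle_\pi=2E\,\mathrm{var}[S(\beta_t)\mid\beta_0]\le2t. \tag{5}$$
Taking $t=1$, we get $\langle S,(I-P)S\rangle_\pi\le1$, so $(1-\rho)^{-1}\ge\max\{1,L\}$. By the Cauchy-Schwarz inequality, $\theta^TH_0\theta\ge\langle S,(I-P)^{-1}S\rangle_\pi\ge L^2$. Also $\theta^TH_0\theta\ge L$. □

*Proof of Lemma 2.* The first assertion follows from the Markov property and reversibility, since the middle third of a block is symmetric under time reversal. It gives $E\langle B_i,B_j\rangle=E\langle\phi(Y_i),\phi(Y_{j-1})\rangle$ for $i<j$. Expanding $R_i$, we obtain $E[R_i]=2E|\phi(Y_0)|^2-2E\langle\phi(Y_0),\phi(Y_1)\rangle$. □

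Theorem 1 requires three more lemmas. The first says that the inner product of two regular vectors cannot owe its mean to rare events. Related normal approximations for log-concave vectors are studied by Jiang, Lee and Vempala (2020), and martingale embeddings are used in a similar spirit by Eldan, Mikulincer and Zhai (2020).

**LEMMA 4** *Let $U$ and $U'$ be independent and $v$-regular, with means $m,m'$ and covariances $\Sigma,\Sigma'$. Then*
$$\|\langle U,U'\rangle\|_4\le C\big(|m|^2+|m'|^2+\|\Sigma\|_F+\|\Sigma'\|_F+v\big).$$
*If they have the same law and $|m|^2\ge v$, then $\Pr\{|\langle U,U'\rangle|\ge|m|^2/2\}\ge c$.*

*Proof.* By Brownian scaling, take $v=1$. Let $\xi=U-m$ and $\xi'=U'-m'$. For a fixed matrix $0\le A\le I$, applying (3) to $|A^{1/2}\xi|$ gives
$$E(\xi^TA\xi)^2\le C\{\mathrm{tr}(A\Sigma)+1\}^2, \tag{6}$$
and likewise for $\xi'$.

Represent $\xi$ by (4), independently of $\xi'$, and put $A_\xi=\int_0^1J_sJ_s^Tds$, so that $0\le A_\xi\le I$. Apply the Burkholder-Davis-Gundy inequality given $\xi'$, and then (6) given $A_\xi$:
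$$E\langle\xi,\xi'\rangle^4\le CE(\xi'^TA_\xi\xi')^2\le CE\{\mathrm{tr}(A_\xi\Sigma')+1\}^2 .$$
Now $\mathrm{tr}(A_\xi\Sigma')$ is the quadratic variation of a vector martingale with terminal value $\Sigma'^{1/2}\xi$. The Burkholder-Davis-Gundy constants for such martingales do not depend on the dimension (Marinelli and Röckner, 2016). With Doob's inequality and (6) for $A=\Sigma'$, this gives
$$E\{\mathrm{tr}(A_\xi\Sigma')\}^2\le CE|\Sigma'^{1/2}\xi|^4\le C\{\mathrm{tr}(\Sigma\Sigma')+1\}^2 .$$
Since $\mathrm{tr}(\Sigma\Sigma')\le\|\Sigma\|_F\|\Sigma'\|_F$, we get $\|\langle\xi,\xi'\rangle\|_4\le C(\|\Sigma\|_F+\|\Sigma'\|_F+1)$. By (3), the terms $\langle m,\xi'\rangle$ and $\langle\xi,m'\rangle$ have $L^4$ norms at most $C|m|$ and $C|m'|$. This proves the first assertion.

When the laws agree,
$$E\langle U,U'\rangle^2=\|\Sigma+mm^T\|_F^2\ge\|\Sigma\|_F^2+|m|^4 .$$
If $|m|\ge1$, the $L^4$ norm is therefore at most $C$ times the $L^2$ norm. The Paley-Zygmund inequality completes the proof. □

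The next lemma shows that the widest direction of the target moves diffusively with high probability, however large $L$ is.

**LEMMA 5** *For integers $1\le t\le L$ and all $r>0$,*
$$\Pr\{|S(\beta_t)-S(\beta_0)|\le r\}\le C(r/\sqrt t)^{1/4}.$$

*Proof.* Under $\pi$, the variable $S$ is centered and log-concave with variance $L$. Its density is thus at most $L^{-1/2}$, and each sign has probability at least $1/e$ (Lovász and Vempala, 2007, Section 5). So each of the sets $\{\pm S\ge\sqrt L/10\}$ has probability at least $1/4$. Let $\pi_\pm$ be $\pi$ conditioned on these sets. Let $T_\pm$ be the optimal maps for quadratic cost from $\pi$ to $\pi_\pm$; they are gradients of convex functions.

We use two facts about optimal transport. First, the quadratic Wasserstein distance from $\pi$ to $\nu$ is at most
$$2\sup\Big\{\int f\,d(\nu-\pi):\int|\nabla f|^2d\pi\le1\Big\}$$
(Peyre, 2018). As $d\pi_\pm/d\pi\le4$, inequality (1) gives $E|T_\pm(X)-X|^2\le CL$ for $X\sim\pi$. Second, if $T_0$ and $T_1$ are square integrable gradients of convex functions, then the entropy of the law of $(1-s)T_0(X)+sT_1(X)$ relative to the log-concave $\pi$ is convex in $s$ (Ambrosio, Gigli and Savaré, 2008, Section 9.4).

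Let $\omega$ be uniform on $[0,1]$ and independent of $X$. For $0<\epsilon\le1$, put
$$X'=(1-\epsilon)X+\epsilon\{\omega T_+(X)+(1-\omega)T_-(X)\}.$$
Using the second fact twice, the law of $X'$ given $\omega$ has relative entropy at most $\epsilon\log4$. By Pinsker's inequality, the law of $X'$ is within $\sqrt\epsilon$ of $\pi$ in total variation. By the first fact, $E|X'-X|\le C\epsilon\sqrt L$.

Given $(X,\omega)$, draw $V$ from $P^t(X,\cdot)$. By Lemma 3(b), the law of $(X',V)$ is within $\sqrt\epsilon+C\epsilon\sqrt{L/t}$ of the law of $(\beta_0,\beta_t)$. Given $(X,V)$, however, $S(X')$ is uniform on an interval of length at least $\epsilon\sqrt L/5$. The probability in question is therefore at most
$$\sqrt\epsilon+C\epsilon\sqrt{L/t}+\frac{10r}{\epsilon\sqrt L}.$$
We may assume $r\le\sqrt t$. The choice $\epsilon=(r/\sqrt t)^{1/2}(t/L)^{1/2}$ gives the result. □

**LEMMA 6** *If $b\ge C\tau\log(2p)$, then $E[R_1]\le4\tau^3/b^2$ and, for distinct $i,j,k,l$,*
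$$E\langle B_i-B_j,B_k-B_l\rangle^2\le Cp\,\tau^4/b^2 .$$

*Proof.* Since $\rho\le e^{-c/\tau}$, the assumption gives $p\rho^{2b}\le(\tau/b)^2$. The batch mean $B_1$ uses only times from $b$ onward, so $E|\phi(Y_0)|^2\le\rho^{2b}p\tau$. The first assertion now follows from Lemma 2.

Let $M(x)=E[B_1B_1^T\mid\beta_0=x]$. For $i<j$, Lemma 2 gives
$$E\langle B_i,B_j\rangle^2=E\,\mathrm{tr}\{M(Y_i)M(Y_{j-1})\}\le E\|M(Y_0)\|_F^2\le\|E[B_1B_1^T]\|_F^2+\rho^{2b}E|B_1|^4 .$$
The last step applies the contraction of $P^b$ to each entry of $M$. By Lemma 1, $E[B_1B_1^T]\le C(\tau^2/b)I$. By convexity and (2), $E|B_1|^4\le E|\beta_0|^4\le Cp^2\tau^2$. The right side is thus at most $Cp\tau^4/b^2$. The inner product in the lemma is a signed sum of four such terms. □

*Proof of Theorem 1.* Part (ii) follows from Lemma 6, Markov's inequality and a union bound over at most $K^8$ choices of indices. For part (i) we may assume $K\ge12$. There are three steps.

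*Step 1: the predictable part moves.* By (5) and Jensen's inequality,
$$E\{S(\phi(Y_0))-S(Y_0)\}^2\le4b. \tag{7}$$
Let $\mathcal F$ be the event $|\phi(Y_K)-\phi(Y_0)|\ge6\sqrt b$. If $\mathcal F$ fails, then either $|S(\phi(Y_i))-S(Y_i)|>K^{1/4}\sqrt b$ for some $i\in\{0,K\}$, or
$$|S(Y_K)-S(Y_0)|\le(6+2K^{1/4})\sqrt b .$$
By (7) and Lemma 5 with $t=3bK\le L$,
$$\Pr(\mathcal F^c)\le CK^{-1/16}. \tag{8}$$

*Step 2: independent continuations would detect the movement.* An *arm* from $x$ is a triple $\mathbf u=(u_1,u_2,u_3)$ distributed as $(B_1,B_2,B_3)$ given $\beta_0=x$. For two triples, define
$$\Delta(\mathbf u,\mathbf w)=|u_1-w_1|^2-\langle u_1-u_2,u_1-u_3\rangle-\langle w_1-w_2,w_1-w_3\rangle .$$
Write $u_1-w_1=(u_1-u_l)+(u_l-w_l)+(w_l-w_1)$ for $l=2$ and for $l=3$, and take the inner product of the two expressions. Two of the nine terms are those subtracted in $\Delta$. Each of the other seven involves four distinct members of the triples. So $|\Delta|\le7b$ whenever the six vectors are nearly orthogonal.

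Let $r(x,y)$ be the probability that $|\Delta|>7b$ for independent arms from $x$ and $y$. Take four independent arms, $\mathbf u,\mathbf u'$ from $x$ and $\mathbf w,\mathbf w'$ from $y$. The subtracted terms cancel in the identity
$$\Delta(\mathbf u,\mathbf w')+\Delta(\mathbf u',\mathbf w)-\Delta(\mathbf u,\mathbf u')-\Delta(\mathbf w,\mathbf w')=2\langle u_1-w_1,u_1'-w_1'\rangle .$$
The vectors $u_1-w_1$ and $u'_1-w'_1$ are independent, identically distributed and $4b$-regular, with mean $\phi(x)-\phi(y)$. If this mean has norm at least $6\sqrt b$, then by Lemma 4 the right side has absolute value at least $36b$ with probability at least $c$. When that happens, one of the four terms on the left exceeds $7b$ in absolute value. Consequently,
$$r(Y_0,Y_0)+r(Y_K,Y_K)+2r(Y_0,Y_K)\ge c\quad\text{on }\mathcal F. \tag{9}$$

*Step 3: a single run detects it.* Let $g_j(x)$ be the probability that $B_1,\ldots,B_j$ are nearly orthogonal given $\beta_0=x$, and let $q_j=Eg_j(Y_0)$. Both are nonincreasing in $j$. There are at least $K/2$ disjoint intervals of length $K+6$ in $[0,K^2]$. We can therefore choose $j\le K^2$ with
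$$\epsilon\equiv q_j-q_{j+K+6}\le2/K .$$
Put $g=g_j$. A subcollection of a nearly orthogonal collection is nearly orthogonal, so $P^{3bs}g\ge g_{j+K+6}$ for $0\le s\le K+6$. For such $s$,
$$E\{g(Y_s)-g(Y_0)\}^2=2\langle g,g-P^{3bs}g\rangle_\pi\le2\langle g,g-g_{j+K+6}\rangle_\pi\le2\epsilon. \tag{10}$$

For $t\in\{0,K\}$, let $\mathcal E_t$ be the event that $|\Delta|>7b$ for the triples $(B_0,B_{-1},B_{-2})$ and $(B_{t+1},B_{t+2},B_{t+3})$. By Lemma 2,
$$\Pr(\mathcal E_t\mid Y_0,Y_t)=r(Y_0,Y_t).$$
By the Markov property, $E[1_{\mathcal E_t}g(Y_{t+3})]$ is the probability that $\mathcal E_t$ occurs and $B_{t+4},\ldots,B_{t+3+j}$ are nearly orthogonal. On that event the longer collection $B_{-2},\ldots,B_{t+3+j}$ is not nearly orthogonal. The probability is thus at most $q_j-q_{j+t+6}\le\epsilon$. Using (10),
$$E[g(Y_0)r(Y_0,Y_t)]=E[g(Y_0)1_{\mathcal E_t}]\le\epsilon+\sqrt{2\epsilon}.$$
The case $t=0$, stationarity and (10) also give $E[g(Y_0)r(Y_K,Y_K)]\le\epsilon+2\sqrt{2\epsilon}$.

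Multiplying (9) by $g(Y_0)$ and taking expectations, we find $E[g(Y_0)1_{\mathcal F}]\le C\sqrt\epsilon$. With (8), this yields
$$q_{K^2}\le q_j\le C\sqrt\epsilon+\Pr(\mathcal F^c)\le CK^{-1/16}.\qquad\square$$

For Theorem 2 we also need to know how $R_1$ behaves when $b$ is comparable to the relaxation time:

**LEMMA 7** *If $16b\le L<32b$, then $E[R_1]\ge cb$ and $\|R_1\|_4\le C\|R_1\|_2$.*

*Proof.* Put $\Sigma(x)=\mathrm{cov}(B_1\mid\beta_0=x)$, so that $\Sigma(x)\le2bI$. Let
$$s=E|\phi(Y_0)|^2,\qquad\sigma^2=E\|\Sigma(Y_0)\|_F^2 .$$
By (7), $\sqrt s\ge\sqrt L-2\sqrt b\ge\sqrt L/2$, and hence $s\ge L/4\ge4b$. Since $\tau=L<32b$, Lemmas 1 and 2 give
$$E[R_1]\ge2(1-\rho^{3b})s\ge cs. \tag{11}$$

We next bound $\|R_1\|_2$ below in terms of $\sigma$. For a random vector $V$, let $\|V\|_*^2=E[V^T\Sigma(Y_1)V]$. Given the path from $Y_1$ onward, $B_1$ has covariance $\Sigma(Y_1)$, so $\|R_1\|_2\ge\|B_2-B_3\|_*$. Given the path up to $Y_2$, $B_3$ has mean $\phi(Y_2)$. Therefore
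$$\|B_2-B_3\|_*\ge\|B_2-\phi(Y_2)\|_*\ge\|B_2\|_*-\sqrt{2bs}\ge\sigma-s .$$
Combining this with (11), we obtain $\|R_1\|_2\ge c(s+\sigma)$.

It remains to show that $\|R_1\|_4\le C(s+\sigma)$. By Lemma 3(a), $\phi$ is 1-Lipschitz. Let $\xi$ and $\xi'$ be the centered first batch means of the coupled chains from $x$ and $y$. Then $E|\xi-\xi'|^2\le|x-y|^2$ and
$$\Sigma(x)-\Sigma(y)=E[(\xi-\xi')\xi^T]+E[\xi'(\xi-\xi')^T].$$
If $\|A\|_F=1$, then $E|A\xi|^2\le2b$, so $E[(\xi-\xi')^TA\xi]\le\sqrt{2b}\,|x-y|$. The second term is handled in the same way. Thus $\|\Sigma(\cdot)\|_F$ is $2\sqrt{2b}$-Lipschitz. Now (2) gives
$$\big\||\phi|^2\big\|_4\le Cs,\qquad\big\|\,\|\Sigma\|_F\big\|_4\le\sigma+Cs .$$
For $i<j$, apply Lemma 4 given $(Y_i,Y_{j-1})$, as Lemma 2 permits. This shows that $\|\langle B_i,B_j\rangle\|_4\le C(s+\sigma)$, and $R_1$ is a signed sum of four such terms. □

*Proof of Theorem 2.* We may assume $K\ge32$. Then $n_b\ge n/(6b)\ge K/6$ for all $b\le n/K$. For $j\ge i+4$, functions of $R_i$ and $R_j$ have absolute correlation at most $\rho^{3b(j-i-4)}$. So whenever $b\ge\tau/32$,
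$$\mathrm{var}\Big[n_b^{-1}\sum_if(R_i)\Big]\le C\,\mathrm{var}f(R_1)/n_b. \tag{12}$$

(i) Suppose first that $L\ge n/K$. Then either $b_0=0$ or Theorem 1(i) applies with $b=b_0$. Hence $\hat\tau=\infty$ except with probability $CK^{-1/16}$. If $\tau\le K$, then $\hat\tau\ge\tau$ always.

In the remaining case, $K<L<n/K$. Choose the power of two $b$ with $16b\le L<32b$. By (12), Lemma 7 and Chebyshev's inequality, except with probability $C/K$ we have both
$$n_b^{-1}\sum_iR_i^2\ge\tfrac14\|R_1\|_2^2,\qquad n_b^{-1}\sum_iR_i\ge E[R_1]-\frac{K\|R_1\|_2}{2\sqrt{n_b}} .$$
These imply $D_b\ge E[R_1]\ge cb>b/K$, and so $\hat\tau\ge Kb\ge\tau$.

In every case the failure probability is at most $\delta$ when $C_0$ is large. The matrix inequalities follow from Lemma 1.

(ii) Here $b_0\ge K^3\tau p^{1/4}/6$, which exceeds $C\tau\log(2p)$ when $C_0$ is large. By Theorem 1(ii), $\hat\tau$ is finite except with probability $CK^{-4}$.

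Let $b_*=K^2\tau\{\log(2p)+(p/N)^{1/3}\}$. For $b_*\le b\le n/K$, Lemma 6 and (12) give
$$E|D_b|\le E[R_1]+\frac{CK\|R_1\|_2}{\sqrt{n_b}}\le\frac{4\tau^3}{b^2}+CK\Big(\frac{p\tau^4}{nb}\Big)^{1/2}.$$
By Markov's inequality,
$$\Pr\{D_b>b/K\}\le4K(\tau/b)^3+CK^2(p/N)^{1/2}(\tau/b)^{3/2}.$$
The sum of these bounds over powers of two $b\ge b_*$ is at most $C/K$. So $\hat\tau\le Kb_*$ with probability at least $1-\delta$. Finally, if $L\ge1$, then $\tau^2\le\lambda_{max}(H_0)$ by Lemma 1, which gives the last assertion. □

The proof of Theorem 3 uses a truncated second moment calculation of the kind that is standard for spiked random matrices (see Perry et al, 2018):

**LEMMA 8** *Let $Z$ be a $p\times d$ matrix of independent standard normals, let $u$ be uniform on the unit sphere of $\Re^p$, and let $\eta\sim\mathcal N(0,A)$ in $\Re^d$, all independent. The total variation distance between the laws of $Z$ and $Z+u\eta^T$ is at most $2(\|A\|_F^2/p)^{1/4}$.*

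*Proof.* Let $\epsilon=\|A\|_F/\sqrt p$. We may assume $\epsilon\le1/2$. By Markov's inequality, the event $\mathcal A=\{\eta^TA\eta\le\epsilon p\}$ has probability at least $1-\epsilon$. Let $\Lambda$ be the density of the measure $\Pr\{Z+u\eta^T\in\cdot\,,\ \mathcal A\}$ with respect to the law of $Z$.

Let $(u',\eta')$ be an independent copy of $(u,\eta)$, and recall that $Ee^{t\langle u,u'\rangle}\le e^{t^2/(2p)}$. Then
$$E\Lambda^2\le E\big[1_{\mathcal A}e^{\langle u,u'\rangle\langle\eta,\eta'\rangle}\big]\le E\big[1_{\mathcal A}e^{\langle\eta,\eta'\rangle^2/(2p)}\big]\le(1-\epsilon)^{-1/2}\le1+\epsilon .$$
Since $E\Lambda\ge1-\epsilon$, we get $E(\Lambda-1)^2\le3\epsilon$. The full likelihood ratio is at least $\Lambda$, so the distance is at most $E(1-\Lambda)^+\le\sqrt{3\epsilon}$. □

*Proof of Theorem 3.* For a Gaussian target, the principal components of the chain are independent AR(1) processes. A component with variance $\ell$ has autocorrelation $a_\ell=e^{-1/(2\ell)}$ under the Langevin diffusion and $a_\ell=2\ell/(2\ell+1)$ under the Gibbs sampler. In both cases, for $\ell\ge1$,
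$$\frac1{2\ell}-\frac1{4\ell^2}\le1-a_\ell\le\frac1{2\ell}. \tag{13}$$
The spectral density, normalized so that $f_\ell(0)$ is the Monte Carlo error, is
$$f_\ell(\omega)=\frac{\ell(1-a_\ell^2)}{(1-a_\ell)^2+a_\ell|1-e^{i\omega}|^2}.$$
By (13), $2\ell^2\le f_\ell(0)\le8\ell^2$ and $|1-e^{i\omega}|^2f_\ell(\omega)\le2$.

Moreover, $f_\ell(\omega)$ is increasing in $\ell$. Indeed, for the two samplers it equals, respectively,
$$\sum_{j=-\infty}^\infty\frac1{(2\ell)^{-2}+(\omega+2\pi j)^2}\qquad\text{and}\qquad\frac{(1+a_\ell)/2}{(1-a_\ell)^2/a_\ell+|1-e^{i\omega}|^2}.$$

Let $\beta$ be the stationary chain for $\mathcal N(0,\tau I)$, and let $u$ be uniform on the sphere. For $\ell\ge\tau$, let $\zeta$ be a centered stationary Gaussian sequence with spectral density $f_\ell-f_\tau$. Take all three independent. Given $u$, the sequence $\beta_i+\zeta_iu$ is then the stationary chain for the target $\mathcal N(0,\tau I+(\ell-\tau)uu^T)$. Its Monte Carlo error is at least $2\ell^2uu^T$.

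Write $a=a_\tau$ and $\upsilon=\tau(1-a^2)\ge1/4$. The invertible linear map
$$x\mapsto\big(x_0/\sqrt\tau,\ (x_1-ax_0)/\sqrt\upsilon,\ \ldots,\ (x_n-ax_{n-1})/\sqrt\upsilon\big)$$
turns $\beta_0,\ldots,\beta_n$ into a matrix of independent standard normals. So Lemma 8 applies, with $\eta$ the image of $\zeta$.

To bound $A=\mathrm{cov}(\eta)$, write $\zeta_i-a\zeta_{i-1}=(\zeta_i-\zeta_{i-1})+(1-a)\zeta_{i-1}$. This splits $\eta$ into three vectors, and $A$ is at most three times the sum of their covariance matrices. We use the inequality $\|\Gamma\|_F^2\le\lambda_{max}(\Gamma)\,\mathrm{tr}\,\Gamma$ for $\Gamma\ge0$. We also use the fact that the eigenvalues of a stationary covariance matrix are at most the supremum of the spectral density.

* The initial term $\zeta_0/\sqrt\tau$ has variance at most $\ell/\tau$.
* The $n$ increments have a covariance matrix with eigenvalues at most $2$. By (13), each has variance $2\ell(1-a_\ell)-2\tau(1-a)\le1/(2\tau)$. The squared Frobenius norm is thus at most $N$.
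* The levels $\zeta_0,\ldots,\zeta_{n-1}$ have a covariance matrix with eigenvalues at most $8\ell^2$ and trace at most $n\ell$. After the levels are multiplied by $1-a$, the squared Frobenius norm is at most $N(\ell/\tau)^3$.

For $N\ge1$, it follows that $\|A\|_F^2\le CN(\ell/\tau)^3$.

To prove (ii), take $\ell=\tau\max\{1,c'_\delta(p/N)^{1/3}\}$ with $c'_\delta$ small. The laws of $\beta$ and $\beta+\zeta u$ up to time $n$ are then within $\delta$ in total variation. This is trivial if $\ell=\tau$ and follows from Lemma 8 otherwise. Under the second law, $\lambda_{max}(\widetilde H)\ge2\ell^2$ with probability at least $1-\delta$. Under the first, the same event has probability at least $1-2\delta$, while $H_0\le8\tau^2I$. This proves (ii).

To prove (i), repeat the calculation with $\zeta_i-\zeta_0$ in place of $\zeta_i$. The initial term vanishes and the increments are unchanged. Since $\mathrm{var}(\zeta_i-\zeta_0)\le2\ell(1-a_\ell^i)\le i$, the covariance matrix of the levels has trace at most $n^2$. Hence $\|A\|_F^2\le C(N+N^4)$, uniformly in $\ell$. If $N\le c_\delta p^{1/4}$ with $c_\delta$ small, the laws of $\beta$ and $\beta+(\zeta-\zeta_0)u$ are therefore within $\delta/2$ for every $\ell$.

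Now translate each path by an independent location $m\sim\mathcal N(0,\ell^2I)$. Replacing $m$ by $m+\zeta_0u$ changes the law by at most $E|\zeta_0|/\ell\le\ell^{-1/2}$. So the laws of $\beta+m$ and $\beta+\zeta u+m$ are within $\delta/2+\ell^{-1/2}$.

Given $(u,m)$, the second path is a stationary chain with a Gaussian target. For this chain $(H_0)_{11}\ge2\ell^2u_1^2$, and $(\hat\mu_n-\mu)_1$ is normal with variance at least $\ell u_1^2/n$. Since $u_1\ne0$ almost surely, both $(H_0)_{11}$ and $|(\hat\mu_n-\mu)_1|$ tend to infinity in probability as $\ell\to\infty$. Under either assumption on $\hat r$, we thus have $\Pr\{\hat r\le r\}\le\delta+o(1)$ for the second path.

For large $\ell$, it follows that $\Pr\{\hat r\le r\}<2\delta$ for the path $\beta+m$, and hence for some fixed value of $m$. If $\hat r$ is translation invariant, its law does not depend on $m$, and we may let $r\to\infty$. □
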